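# Attainable sets and the determination of time-varying potentials in heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of an internally controlled heat equation with a bounded time-varying potential can be read from one attainable set, namely the set of states reached at a single time by controls in the unit ball of $L^p(0,T;L^2(\Omega))$. We assume that the exponent conjugate to $p$ is not an even integer, which allows every $p\in(2,\infty]$. On an interval, the set determines the potential if and only if the closed convex hull of the control region contains the midpoint. Otherwise there are non-zero smooth potentials that leave the final state unchanged for every initial datum and every control. In higher dimensions, the set determines the potential on the control region and on each region that it encloses. The uniqueness results rest on a description, for arbitrary control regions, of all surjective linear isometries between attainable subspaces.

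**AMS Subject Classifications.** 93B03, 93C20, 35R30, 46B04

**Keywords.** Attainable sets, linear isometries, inverse problems, time-varying potentials, heat equations

## 1. Introduction

By a *system* we mean a quadruple $(\Omega,\omega,a,T)$. Here $\Omega\subset\mathbb R^d$ is a bounded domain of class $C^2$, $\omega\subset\Omega$ is non-empty and open, $T>0$, and $a\in L^\infty(\Omega\times(0,T))$. Function spaces are real unless stated otherwise. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, regard $L^2(\omega)$ as a subspace of it, and put $\mathcal D=H^2(\Omega)\cap H^1_0(\Omega)$.

Let $y(\cdot;y_0,u)$ and $\varphi(\cdot;z)$ solve, with zero Dirichlet conditions,
$$y_t-\Delta y+ay=\chi_\omega u\ \text{ in }\Omega\times(0,T),\qquad y(0)=y_0,\tag{1.1}$$
$$\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad \varphi(T)=z.\tag{1.2}$$
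They are linked by
$$\langle y(T;y_0,u),z\rangle=\langle y_0,\varphi(0;z)\rangle+\int_0^T\langle u(t),\chi_\omega\varphi(t;z)\rangle\,dt.\tag{1.3}$$

Fix $p\in(1,\infty]$ and let $q\in[1,\infty)$ be its conjugate exponent. The *attainable set* is
$$B_{T,p}=\big\{y(T;0,u)\ \big|\ \|u\|_{L^p(0,T;L^2(\Omega))}\le1\big\}.$$
It is the closed unit ball of the *attainable subspace* $A_{T,p}$, in which the norm of a state is the least $L^p(0,T;L^2(\Omega))$-norm of a control that reaches it from $0$. Wang, Xu and Zhang [24] proved that $A_{T,p}$ is isometric to the dual of
$$Y_{T,q}=\text{the closure of }\{\chi_\omega\varphi(\cdot;z)\mid z\in L^2(\Omega)\}\text{ in }L^q(0,T;L^2(\omega)).$$

Their theorem expresses the normed space $A_{T,p}$ in terms of the equation. We ask whether the equation can be recovered from that space. The set $B_{T,p}$ consists of functions of $x$ alone, and it does not record which control leads to which state. The unknown is an arbitrary bounded function of $(x,t)$.

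**Definition 1.1.** Given $\Omega$, $\omega$ and $T$, we say that $B_{T,p}$ *determines the potential* if any two potentials in $L^\infty(\Omega\times(0,T))$ with the same set $B_{T,p}$ agree almost everywhere.

We work under the condition
$$q\notin\{2,4,6,\dots\},\tag{1.4}$$
which holds in particular for $2<p\le\infty$. Our main results are the following three theorems.

**Theorem 1.1.** *Let $\Omega=(0,1)$ and assume (1.4). Then $B_{T,p}$ determines the potential if and only if*
$$\inf\omega\le\tfrac12\le\sup\omega.\tag{1.5}$$
*When (1.5) fails, there is a non-zero $a\in C^\infty([0,1]\times[0,T])$ for which $y(T;y_0,u)$ is the same as for the zero potential, for all $y_0$ and $u$.*

**Theorem 1.2.** *Let $d\ge2$ and assume (1.4). Suppose that $(\Omega,\omega,a_1,T)$ and $(\Omega,\omega,a_2,T)$ have the same attainable set.*

*(i) If $D$ is open, $\overline D\subset\Omega$ and $\partial D\subset\omega$, then $a_1=a_2$ on $(\omega\cup D)\times(0,T)$. In particular, $B_{T,p}$ determines the potential when $\Omega\setminus\omega$ is compact.*

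*(ii) Let $O\subset\Omega$ be a connected open set that meets $\omega$, with $\Omega\setminus O$ compact. If $a_1=a_2$ on $O\times(0,T)$, then $a_1=a_2$ on $\Omega\times(0,T)$.*

**Theorem 1.3.** *Assume (1.4). Let $(\Omega_i,\omega_i,a_i,T_i)$, $i=1,2$, be any two systems, with states $y_i$ and attainable subspaces $A^i$. Put $\kappa=T_2/T_1$.*

*(i) For each surjective linear isometry $\Lambda:A^1\to A^2$ there is a unitary operator $W:L^2(\omega_1)\to L^2(\omega_2)$ such that, for all $u\in L^p(0,T_1;L^2(\omega_1))$,*
$$\Lambda y_1(T_1;0,u)=y_2(T_2;0,\tilde u),\qquad\text{where }\ \tilde u(\kappa t)=\kappa^{-1/p}Wu(t).$$

*(ii) Let $\Omega_1=\Omega_2$. The two attainable sets coincide if and only if $T_1=T_2$, $\chi_{\omega_1}=\chi_{\omega_2}$ a.e., and $y_1(T_1;0,u)=y_2(T_2;0,u)$ for every control $u$.*

**Remark 1.1.** (i) Theorems 1.1 and 1.3 are false for $p=2$; see Remark 4.1. We do not know whether they hold for $q=4,6,\dots$.

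(ii) The threshold (1.5) comes from the dependence on time. Among time-invariant potentials, under (1.4), any $\omega$ suffices in any dimension; see Remark 4.2.

(iii) For $d\ge2$ we obtain sufficient conditions only, and not a characterization like (1.5).

(iv) Under (1.4), the isometry class of the Banach space $A_{T,p}$ determines the spectrum of $T(-\Delta+a)$ when $a$ is time-invariant; see Corollary 2.1.

For finite-dimensional systems, identification from attainable sets goes back to Hájek [11] and to Hautus and Olsder [14]. The latter paper already excludes $p=2$ and uses Banach's description of $L^p$-isometries. For heat equations, much is known about attainable subspaces as sets of functions [4, 6, 13]. Without its norm, the subspace may fail to detect the potential: for boundary control in one dimension, small holomorphic potentials do not change it [5].

Time-varying potentials have been recovered from lateral boundary measurements (see [8] and its references), and from the initial-to-final map in $\mathbb R^d$, $d\ge2$ [1, 3]. In those problems the response to each input is given. Midpoint thresholds for time-invariant potentials are known from the spectral theorem of Hochstadt and Lieberman [15] and from Suzuki's work on the heat equation [23]. Those arguments use eigenfunction expansions of solutions, which are not available for $a=a(x,t)$. To our knowledge, the recovery of such a potential from an attainable set has not been studied.

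Theorem 1.3 is analogous to Royden's theorem on quadratic differentials [20]. As in Markovic's extension of it [17], we use the equimeasurability theorem of Plotkin and Rudin. That theorem has no direct Hilbert-valued version, because a Hilbert space embeds isometrically in scalar $L^q$. We overcome this with the smoothing effect and the Gaussian zero–one law.

To reach the potential, we construct a compact operator that carries solutions of one equation to their differences from solutions of the other. In one dimension its kernel has a finite propagation property in the two space variables, and this produces the number $\frac12$. The examples in Theorem 1.1 combine the dressing method of Gelfand–Levitan [10] and Zakharov–Shabat [25] with a series of Tychonoff type.

Section 2 contains the proof of Theorem 1.3. The compact operator is constructed in Section 3. Theorems 1.1 and 1.2 are proved in Section 4, using a unique continuation lemma whose proof is in the Appendix.

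## 2. Isometries of attainable subspaces

We use the following known facts.

**(F1)** $A_{T,p}=Y_{T,q}^*$ isometrically, with $y(T;0,u)$ acting as $\xi\mapsto\int_0^T\langle u,\xi\rangle\,dt$ [24, Theorem 1.1].

**(F2)** Every solution $\varphi\in C([t,t+\delta];L^2(\Omega))$ of the adjoint equation satisfies
$$\|\varphi(t)\|\le e^{C(1+1/\delta)}\int_t^{t+\delta}\|\chi_\omega\varphi(r)\|\,dr,$$
where $C$ depends only on $\Omega$, $\omega$ and $\|a\|_\infty$ ([9, Proposition 3.2], [24, Appendix]).

**(F3)** Each $\xi\in Y_{T,q}$ equals $\chi_\omega\varphi$ for a solution $\varphi\in C([0,T);L^2(\Omega))$ of the adjoint equation. If $\xi\ne0$, then $\xi(t)\ne0$ for all $t\in[0,T)$ [24, Lemma 2.1]. By (F2), the map $\xi\mapsto\varphi(t)$ is bounded for each $t<T$.

**(F4)** For each $t$, the set $\{\varphi(t;z)\mid z\in L^2(\Omega)\}$ is dense in $L^2(\Omega)$, by backward uniqueness. For $t<r$, the evolution operator $\varphi(r)\mapsto\varphi(t)$ has a bounded kernel by the maximum principle, so it is Hilbert–Schmidt.

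**(F5)** (Equimeasurability; see [21], and [12] for real scalars.) Assume (1.4). Let $\mu_1,\mu_2$ be finite Borel measures on $\{(x_n)_{n\ge0}\in\mathbb R^{\mathbb N}\mid x_0=1\}$. If $\int|\sum c_nx_n|^q\,d\mu_1=\int|\sum c_nx_n|^q\,d\mu_2<\infty$ for all finitely supported real sequences $(c_n)$, then $\mu_1=\mu_2$.

**(F6)** A Borel linear subspace of $\mathbb R^{\mathbb N}$ has measure $0$ or $1$ for every centered Gaussian measure [2, Section 2.5].

In this section $Y^i$ is the space $Y_{T_i,q}$ of the $i$-th system, $\chi_i=\chi_{\omega_i}$, and $L_i(t)=-\Delta+a_i(\cdot,t)$.

**Lemma 2.1.** *If $\Lambda:A^1\to A^2$ is a surjective linear isometry, then $(\Lambda^{-1})^*$ maps $Y^1$ onto $Y^2$.*

*Proof.* For $p<\infty$ the spaces are reflexive, so let $p=\infty$. Let $Z$ consist of all $\chi_\omega\varphi\in L^1(0,T;L^2(\omega))$ such that $\varphi\in C([0,T);L^2(\Omega))$ solves the adjoint equation. By (F2), (F4) and Fatou's lemma, its closed unit ball is compact for locally uniform convergence on $[0,T)$.

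A normed space whose closed unit ball is compact in a Hausdorff locally convex topology is a dual space [18]. So $Z$ is a separable dual space, and its closed subspace $Y=Y_{T,1}$ has the Radon–Nikodým property. Hence the unit ball of $Y$ is the closed convex hull of its strongly exposed points [19]. By Šmulian's criterion (see [7]), these points are exactly the Fréchet derivatives of the norm of $Y^*=A_{T,\infty}$.

Thus $Y$ is the closed span, in $A_{T,\infty}^*$, of the Fréchet derivatives of the norm. Surjective linear isometries respect this description. ∎

**Lemma 2.2.** *Assume (1.4), and let $U:Y^1\to Y^2$ be a surjective linear isometry. There is an increasing $C^1$-diffeomorphism $\tau:[0,T_1)\to[0,T_2)$ such that*
$$\|\xi(t)\|^q=\tau'(t)\,\|(U\xi)(\tau(t))\|^q\qquad\text{for all }\xi\in Y^1,\ t\in[0,T_1).\tag{2.1}$$

*Proof. Step 1. Two decompositions of one measure.* Take a dense sequence $(\xi_n^1)_{n\ge0}$ in $Y^1$ with $\xi^1_0\neq0$. Put $\xi_n^2=U\xi_n^1$, and write $\xi_n^i=\chi_i\varphi_n^i$ as in (F3). The functions $m_i(t)=\|\xi_0^i(t)\|^q$ are positive, continuous and integrable on $[0,T_i)$.

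Let $(e_k^i)$ be an orthonormal basis of $L^2(\omega_i)$. Let $(g_k)$ be independent standard Gaussian variables, and $\gamma=\mathbb E|g_1|^q$. Define a Gaussian vector $G^i(t)$ in $\mathbb R^{\mathbb N}$ and a probability measure $\nu_t^i$ on $\{x_0=1\}$ by
$$G_n^i(t)=\sum_kg_k\langle\xi_n^i(t),e_k^i\rangle,\qquad \nu_t^i(F)=\frac{\mathbb E\big[|G_0^i(t)|^q\,\chi_F\big(G^i(t)/G_0^i(t)\big)\big]}{\gamma\,m_i(t)}.$$
For finite sums,
$$\int\Big|\sum c_nx_n\Big|^q\,d\nu_t^i=\frac1{m_i(t)}\Big\|\sum c_n\xi_n^i(t)\Big\|^q.\tag{2.2}$$
Since $U$ is an isometry, (F5) gives
$$\nu:=\int_0^{T_1}\nu_t^1\,m_1(t)\,dt=\int_0^{T_2}\nu_t^2\,m_2(t)\,dt.\tag{2.3}$$

*Step 2. A sample determines the time.* For $0\le r<T_i$, put
$$E_i(r)=\big\{(\langle\varphi_n^i(r),f\rangle)_{n\ge0}\ \big|\ f\in L^2(\Omega_i)\big\}.$$
This linear subspace is $\sigma$-compact, because closed balls of $L^2$ are weakly compact.

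Let $t<r$, and let $\Psi$ be the operator $\varphi(r)\mapsto\varphi(t)$. Replacing $f$ by $\Psi^*f$ shows that $E_i(t)\subset E_i(r)$. As $\Psi$ is Hilbert–Schmidt, the series $f=\sum_kg_k\Psi^*e_k^i$ converges almost surely. Hence $G^i(t)\in E_i(r)$ almost surely.

On the other hand, (F3) and (F4) give indices $n_k$ with $\|\varphi^i_{n_k}(t)-e_k^i\|\le2^{-k}$. Almost surely $G^i_{n_k}(t)-g_k\to0$, so $(G^i_{n_k}(t))_k$ is unbounded. But $(x_{n_k})_k$ is bounded for every $x\in E_i(t)$. Hence $G^i(t)\notin E_i(t)$ almost surely.

Define the Borel function $S_i(x)=\inf\{r\mid x\in E_i(r)\}$, with $\inf\emptyset=T_i$. It is invariant under multiplication of $x$ by non-zero scalars. We have shown that
$$S_i=t\qquad\nu_t^i\text{-almost everywhere}.\tag{2.4}$$
By (2.3), the image of $\nu$ under $S_i$ is $m_i\,dt$, and $\nu_t^i$ is the conditional law of $x$ given $S_i(x)=t$.

*Step 3. The zero–one law.* By (F6), each event $\{G^1(t)\in E_2(r)\}$ has probability $0$ or $1$. So $S_2(G^1(t))$ is almost surely equal to its mean $\tau_0(t)$, which is a Borel function of $t$. By (2.3) and (2.4), $S_2=\tau_0(S_1)$ holds $\nu$-almost everywhere. In the same way, $S_1$ is a Borel function of $S_2$.

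Thus $S_1$ and $S_2$ generate the same $\sigma$-algebra up to $\nu$-null sets. Uniqueness of conditional laws gives $\nu_t^1=\nu^2_{\tau_0(t)}$ for a.e. $t$. Moreover, $\tau_0$ carries $m_1\,dt$ to $m_2\,dt$.

*Step 4. Regularity of the time change.* Call $(t,r)\in[0,T_1)\times[0,T_2)$ *matched* if there is $c>0$ with $\|\xi(t)\|=c\|(U\xi)(r)\|$ for all $\xi\in Y^1$. By (2.2) and (F5), this is equivalent to $\nu_t^1=\nu_r^2$. So a.e. $t$ has a match. By (2.4), no $t$ or $r$ has more than one.

Let $(t_k,r_k)$ be matched with constants $c_k$, and suppose $t_k\to t<T_1$ and $r_k\to r\le T_2$. For $z\in L^2(\Omega_2)$ put $\xi_z=U^{-1}(\chi_2\varphi_2(\cdot;z))$, so that
$$\|\xi_z(t_k)\|=c_k\|\chi_2\varphi_2(r_k;z)\|.$$
Choosing $z$ with $\chi_2\varphi_2(r;z)\ne0$ and using (F3), we get $c_k\to c\in(0,\infty)$. Hence $\|\xi_z(t)\|=c\|\chi_2\varphi_2(r;z)\|$ for all $z$. The map $z\mapsto\xi_z(t)$ is compact by (F3) and (F4), whereas $z\mapsto\chi_2z$ is not. So $r<T_2$, and $(t,r)$ is matched by density.

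It follows that every $t$ has a unique match $\tau(t)$, and that $\tau$ is continuous. By symmetry, $\tau$ is a homeomorphism of $[0,T_1)$ onto $[0,T_2)$, and hence is increasing. Since $\tau=\tau_0$ a.e., we have $\int_0^tm_1=\int_0^{\tau(t)}m_2$. Therefore $\tau$ is $C^1$ and $\tau'(t)=m_1(t)/m_2(\tau(t))$. This quotient is $c^q$ for the pair $(t,\tau(t))$, which proves (2.1). ∎

**Lemma 2.3.** *In Lemma 2.2, $\tau(t)=\kappa t$ with $\kappa=T_2/T_1$. Moreover, there is a unitary $W:L^2(\omega_1)\to L^2(\omega_2)$ such that*
$$(U\xi)(\kappa t)=\kappa^{-1/q}W\xi(t)\qquad\text{for all }\xi\in Y^1,\ t\in[0,T_1).\tag{2.5}$$

*Proof.* Put $c=(\tau')^{1/q}$. By (2.1) and (F4), the formula $W(t)\xi(t)=c(t)(U\xi)(\tau(t))$ defines unitary operators $W(t)$. They are strongly continuous in $t$, as one sees by approximating a given vector by some $\xi(t_0)$.

Fix $0\neq f\in C_c^\infty(\omega_1)$ and put $v(t)=c(t)W(t)f$. If $U\xi=\chi_2\varphi_2(\cdot;z)$, then $\langle v(t),\varphi_2(\tau(t);z)\rangle=\langle f,\xi(t)\rangle$. Consequently,
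$$\frac d{dt}\langle v,\varphi_2(\tau;z)\rangle=\langle L_1f,\xi\rangle=\langle cWL_1f,\varphi_2(\tau;z)\rangle.$$
The same derivative is obtained when $v$ is replaced by the solution of the Dirichlet problem
$$\tilde v'+\tau'L_2(\tau)\tilde v=cWL_1f,\qquad\tilde v(0)=v(0),$$
which is a heat equation in the variable $\tau(t)$. By (F4), $v=\tilde v$.

Parabolic regularity shows that, locally on $(0,T_1)$, the function $v$ is $H^1$ with values in $L^2(\Omega_2)$, and $L^2$ with values in $H^2\cap H_0^1$. Then $c=\|v\|/\|f\|$ is locally $H^1$. So $Wf$ has the same regularity as $v$, and
$$(Wf)'=WL_1f-\tau'L_2(\tau)Wf-\frac{c'}cWf\qquad\text{a.e.}\tag{2.6}$$

Take the inner product of (2.6) with $Wg$, where $g\in C_c^\infty(\omega_1)$. The right side is symmetric in $(f,g)$. The left side is antisymmetric, because $\langle Wf,Wg\rangle$ is constant. So both sides vanish. As $(Wf)'$ takes values in $L^2(\omega_2)$, a countable dense set of functions $g$ gives $(Wf)'=0$. Thus $W$ is constant.

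Choose $f_n\in C_c^\infty(\omega_1)$ with $\|f_n\|=1$ and $\|\Delta f_n\|\to\infty$. For a.e. $t$, (2.6) shows that $\Delta Wf_n-W\Delta f_n/\tau'(t)$ is bounded in $n$. Comparing two such times shows that $\tau'$ is constant. ∎

*Proof of Theorem 1.3.* (i) By Lemma 2.1, Lemma 2.3 applies to $U=(\Lambda^{-1})^*|_{Y^1}$. Formula (2.5) gives $\int_0^{T_2}\langle\tilde u,U\xi\rangle\,dt=\int_0^{T_1}\langle u,\xi\rangle\,dt$ for all $\xi\in Y^1$. By (F1), this is the assertion.

(ii) Sufficiency is clear. By (1.3), the support function of $B_{T,p}$ is $z\mapsto\|\chi_\omega\varphi(\cdot;z)\|_{L^q(0,T;L^2(\omega))}$. So, if the two sets coincide, the map $\chi_1\varphi_1(\cdot;z)\mapsto\chi_2\varphi_2(\cdot;z)$ extends to a surjective isometry $U$.

Letting $t\to T_1$ in (2.5), we obtain $\chi_2z=\kappa^{-1/q}W\chi_1z$ for all $z$. Comparing operator norms gives $\kappa=1$. Then $\|\chi_1z\|=\|\chi_2z\|$ for all $z$, so $\chi_1=\chi_2$ a.e. and $W$ is the identity. Now (2.5) and (1.3) finish the proof. ∎

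**Corollary 2.1.** *Assume (1.4). Let $a_1,a_2$ be time-invariant, and let $\lambda_k^i$ be the Dirichlet eigenvalues of $-\Delta+a_i$, in increasing order and with multiplicity. If $A^1$ and $A^2$ are linearly isometric, then $T_1\lambda_k^1=T_2\lambda_k^2$ for all $k$. The converse holds when $\omega_i=\Omega_i$ for $i=1,2$.*

*Proof.* Suppose $\xi=\chi_\omega\varphi\in Y_{T,q}$ satisfies $\xi(t)=e^{\lambda t}\xi(0)$. For $0<h<T$, the solution $\varphi(\cdot+h)-e^{\lambda h}\varphi$ vanishes on $\omega$, and hence everywhere by (F2). So the dimension of the space of such $\xi$ is the multiplicity of $\lambda$. By (2.5), $U$ maps this space onto the one for $\lambda/\kappa$.

For the converse, define $U$ by (2.5), with $W$ mapping one orthonormal eigenbasis to the other. ∎

## 3. Some properties of potentials with the same observations

From now on $\Omega$, $\omega$ and $T$ are fixed. We reverse time by setting
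$$V_i(x,s)=a_i(x,T-s),\qquad H_i(s)=-\Delta+V_i(\cdot,s),\qquad\psi_i(s;z)=\varphi_i(T-s;z).$$
Thus $\partial_s\psi_i+H_i\psi_i=0$ and $\psi_i(0;z)=z$. Under (1.4), Theorem 1.3 and (1.3) show that equality of the attainable sets is equivalent to
$$\psi_1(\cdot;z)=\psi_2(\cdot;z)\ \text{ on }\omega\times(0,T)\quad\text{for all }z\in L^2(\Omega).\tag{3.1}$$

In this section we assume (3.1), and fix an open set $D$ of one of two types:

- **(a)** $\overline D\subset\Omega$ and $\partial D\subset\omega$;
- **(b)** $\Omega=(0,1)$ and $D=(0,\ell)$, with $\ell\in\overline\omega\cap(0,1)$.

If $v\in\mathcal D$ vanishes on $\omega$, then $\chi_Dv\in\mathcal D$ and $\Delta(\chi_Dv)=\chi_D\Delta v$. In case (b) this holds because $v(\ell)=v'(\ell)=0$. Put
$$w(\cdot;z)=\chi_D\big(\psi_2(\cdot;z)-\psi_1(\cdot;z)\big),\qquad b=\chi_D(V_1-V_2).$$
Then $w\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;\mathcal D)$, and
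$$w_s+H_2w=b\psi_1,\qquad w(0)=0.\tag{3.2}$$

The value $w(s)$ depends on the past of $\psi_1$, which is recovered from $\psi_1(s)$ only by solving an ill-posed problem. We show that $w(s)$ is nevertheless the image of $\psi_1(s)$ under a compact operator.

**Lemma 3.1.** *There is $C_D>0$ such that $\lambda\|v\|^2\le C_D\|\Delta v+\lambda v\|^2$ for all $\lambda>0$ and all $v\in\mathcal D$ vanishing outside $D$.*

*Proof.* Extend $v$ by zero, after an odd reflection at $0$ in case (b). We obtain an element of $H^2(\mathbb R^d)$ supported in a fixed ball. With $f=-\Delta v-\lambda v$, Rellich's identity reads
$$\int f\,(2x\cdot\nabla v+dv)\,dx=2\int|\nabla v|^2dx.$$
Poincaré's inequality then gives $\|v\|+\|\nabla v\|\le C\|f\|$. Finally, $\lambda\|v\|^2=\|\nabla v\|^2-\langle f,v\rangle$. ∎

Let $\mathcal E_j$ be the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues in $[j^2,(j+1)^2)$.

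**Lemma 3.2.** *Let $I\subset(0,T)$ be a compact interval. There are $J$ and $C$ such that, for each $s_0\in I$ and $j\ge J$, some linear map $f\mapsto z_f$ from $\mathcal E_j$ to $L^2(\Omega)$ satisfies*
$$\|\psi_1(s_0;z_f)-f\|+\|w(s_0;z_f)\|\le Cj^{-1}\|f\|.\tag{3.3}$$

*Proof.* Constants below are independent of $j$, $s_0$ and $f$. We write $\|\cdot\|_2$ for $L^2$-norms that include the time variable. Fix $\varepsilon>0$ with $8\varepsilon T\le1$ and $16\varepsilon C_D\le1$. Put
$$\theta_k(s)=j^2\big((s-s_0)-k\varepsilon(s-s_0)^2\big),\qquad k=1,2.$$
Then $j^2/2\le\theta_k'\le2j^2$ on $[0,T]$.

*Step 1. Construction of $z_f$.* For an eigenvalue $\lambda$, let $n=\lambda-\theta_1'$, so that $n'=2\varepsilon j^2$. Consider the harmonic oscillator
$$M=(\partial_s+n)(-\partial_s+n)=-\partial_s^2+n^2+n'\ge n'$$
on $\mathbb R$. For a Schwartz function $F$, the function $r=(-\partial_s+n)M^{-1}F$ solves $r'+nr=F$, and
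$$\|r\|_2^2=\int FM^{-1}F\,ds\le\frac{\|F\|_2^2}{n'},\qquad\|r'\|_2^2+\|nr\|_2^2=\|F\|_2^2+n'\|r\|_2^2\le2\|F\|_2^2.$$
Expanding in eigenfunctions of $-\Delta$, we get a right inverse $\mathcal R$ of $\partial_s-\Delta-\theta_1'$ on $L^2(\mathbb R;L^2(\Omega))$, with
$$j\|\mathcal RF\|_2+\|\partial_s\mathcal RF\|_2\le C\|F\|_2.$$

For $f\in\mathcal E_j$, the function $h(s)=e^{\theta_1(s)}e^{(s-s_0)\Delta}f$ is defined for all real $s$, and
$$\|h(s)\|\le e^{3j|s-s_0|-\varepsilon j^2(s-s_0)^2}\|f\|.$$
So $\sup_s\|h(s)\|\le C\|f\|$ and $\|h\|_2\le Cj^{-1/2}\|f\|$.

Extend $V_1$ by zero in time. For large $j$, a Neumann series defines $r=-\mathcal R(1+V_1\mathcal R)^{-1}V_1h$. It satisfies $j\|r\|_2+\|r_s\|_2\le Cj^{-1/2}\|f\|$, and therefore
$$\sup_s\|r(s)\|^2\le2\|r\|_2\|r_s\|_2\le Cj^{-2}\|f\|^2.$$
The function $\psi_1=e^{-\theta_1}(h+r)$ solves $\partial_s\psi_1+H_1\psi_1=0$. Put $z_f=\psi_1(0)$. Since $\psi_1(s_0)-f=r(s_0)$, the first term in (3.3) has the required bound. We also have
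$$\sup_s\|e^{\theta_1}\psi_1\|\le C\|f\|,\qquad\|e^{\theta_1}\psi_1\|_2\le Cj^{-1/2}\|f\|.\tag{3.4}$$

*Step 2. Estimate of $w=w(\cdot;z_f)$.* Choose $\delta>0$ with $I\subset(0,T-2\delta]$, and let $s\in[T-\delta,T]$. Apply (F2) to $\psi_2$ on $[s-1/j,s]$. By (3.1) and (3.4), we get $e^{\theta_1(s)}\|\psi_2(s)\|\le e^{Cj}\|f\|$. Hence
$$e^{\theta_2(s)}\|w(s)\|\le e^{Cj-\varepsilon\delta^2j^2}\|f\|\qquad\text{for }s\in[T-\delta,T].\tag{3.5}$$

Let $\zeta$ be smooth, with $\zeta=1$ on $[0,T-\delta]$ and $\zeta(T)=0$. The function $v=\zeta e^{\theta_2}w$ vanishes at $s=0$ and $s=T$. Integration by parts and Lemma 3.1 give
$$\|v_s-\Delta v-\theta_2'v\|_2^2=\|v_s\|_2^2+\|\Delta v+\theta_2'v\|_2^2-4\varepsilon j^2\|v\|_2^2\ge\|v_s\|_2^2+\frac{j^2}{4C_D}\|v\|_2^2.$$
By (3.2),
$$v_s-\Delta v-\theta_2'v=-V_2v+\zeta e^{\theta_2}b\psi_1+\zeta'e^{\theta_2}w.$$
For large $j$, the term $V_2v$ is absorbed. Using $\theta_2\le\theta_1$, (3.4) and (3.5), we find $\|v_s\|_2+j\|v\|_2\le Cj^{-1/2}\|f\|$. Thus
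$$\|w(s_0)\|^2=\|v(s_0)\|^2\le2\|v\|_2\|v_s\|_2\le Cj^{-2}\|f\|^2.\qquad∎$$

**Lemma 3.3.** *There is a locally bounded, strongly continuous family of compact operators $\mathcal K(s)$, $0<s<T$, on $L^2(\Omega)$ such that $\mathcal K=\chi_D\mathcal K$ and*
$$w(s;z)=\mathcal K(s)\psi_1(s;z)\qquad\text{for all }z\in L^2(\Omega).$$
*For $f,g\in\mathcal D$, in the sense of distributions on $(0,T)$,*
$$\frac d{ds}\langle\mathcal Kf,g\rangle=\langle\mathcal KH_1f,g\rangle-\langle\mathcal Kf,H_2g\rangle+\langle bf,g\rangle.\tag{3.6}$$
*If $\Omega=(0,1)$, the Hilbert–Schmidt norm of $\mathcal K(s)$ is locally bounded.*

*Proof.* Let $\mathcal G(s)$ be the closure of $\{(\psi_1(s;z),w(s;z))\mid z\in L^2(\Omega)\}$ in $L^2(\Omega)^2$. The evolution operators of the system
$$\psi_s+H_1\psi=0,\qquad w_s+H_2w-b\psi=0\tag{3.7}$$
map $\mathcal G(s_0)$ into $\mathcal G(s)$ for $s\ge s_0$. If $(0,g)\in\mathcal G(s_0)$, the solution of $w_s+H_2w=0$ with $w(s_0)=g$ therefore vanishes on $\omega\times(s_0,T)$. By (F2), $g=0$. So $\mathcal G(s_0)$ is the graph of a closed operator $\mathcal K(s_0)$.

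Fix $s_*\in(0,T)$, and apply Lemma 3.2 on a neighborhood of $s_*$. Increase $J$ until $C(\sum_{j\ge J}j^{-2})^{1/2}\le\frac14$. On the finite-dimensional space $\mathcal E=\bigoplus_{j<J}\mathcal E_j$, (F4) provides a linear map $f\mapsto z_f$ with $\|\psi_1(s_0;z_f)-f\|\le\frac14\|f\|$ for all $s_0$ near $s_*$.

For such $s_0$, define $\mathcal Tf=\psi_1(s_0;z_f)$ and $\mathcal Sf=w(s_0;z_f)$ on $\mathcal E$ and on each $\mathcal E_j$, $j\ge J$. By (3.3) and the Cauchy–Schwarz inequality, both maps extend boundedly to $L^2(\Omega)$. Moreover $\|\mathcal T-1\|\le\frac12$, and $\mathcal S$ is a norm limit of finite-rank operators.

Since $(\mathcal Tf,\mathcal Sf)\in\mathcal G(s_0)$ for all $f$, we get $\mathcal K(s_0)=\mathcal S\mathcal T^{-1}$. This operator is compact, and is bounded uniformly for $s_0$ near $s_*$. If $\Omega=(0,1)$, then $\dim\mathcal E_j\le1$, and (3.3) also bounds the Hilbert–Schmidt norm of $\mathcal S$. Strong continuity follows from (F4) and the identity
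$$\mathcal K(s)f=w(s;z)+\mathcal K(s)(f-\psi_1(s;z)).$$

Finally, let $f\in\mathcal D$. Solve (3.7) with the added source $(H_1f,\mathcal KH_1f)$ and with the value $(f,\mathcal K(s_0)f)$ at $s_0$. By Duhamel's formula, the solution at time $s$ lies in $\mathcal G(s)$. Its first component is the constant $f$, so its second component is $\mathcal K(s)f$. The weak form of the second equation is (3.6). ∎

## 4. Determination of the potential

We begin with a simple observation. If $\psi_1(\cdot;z)=\psi_2(\cdot;z)$ on an open cylinder for all $z$, then $(V_1-V_2)\psi_1=0$ there. Taking $z=1$, for which $\psi_1>0$, gives $V_1=V_2$ on that cylinder. In particular, (3.1) implies $V_1=V_2$ on $\omega\times(0,T)$.

*Proof of Theorem 1.2.* (i) We have (3.1), and $D$ is of type (a). We must show that $b=0$. Extend (3.6) sesquilinearly to complex $f$ and $g$.

Let $0<2\delta<\operatorname{dist}(D,\partial\Omega)$. Take real functions $\eta\in C_c^\infty(0,T)$ and $g\in C_c^\infty(\{|x|<\delta\})$, and put
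$$\tilde b(x_0)=\int_0^T\!\!\int_D\eta(s)\,b(x,s)\,g(x-x_0)^2\,dx\,ds.$$
This continuous function vanishes outside $D_\delta=\{x\mid\operatorname{dist}(x,D)<\delta\}$.

Let $\{x_0+re\mid0<r<l\}$, with $|e|=1$, be a component of the intersection of a line with $D_\delta$. For $\rho>0$, set
$$g_r(x)=g(x-x_0-re),\qquad f_r=e^{i\rho e\cdot x}g_r.$$
Then $f_r\in C_c^\infty(\Omega)$ for $0\le r\le l$, the functions $f_0$ and $f_l$ vanish on $D$, and
$$H_kf_r=\rho^2f_r+2i\rho\,\partial_rf_r+e^{i\rho e\cdot x}H_kg_r,\qquad k=1,2.$$
Using $f_r$ for both test functions in (3.6), we obtain
$$\begin{aligned}\langle bf_r,f_r\rangle={}&-2i\rho\,\partial_r\langle\mathcal Kf_r,f_r\rangle+\partial_s\langle\mathcal Kf_r,f_r\rangle\\&-\langle\mathcal K(e^{i\rho e\cdot x}H_1g_r),f_r\rangle+\langle\mathcal Kf_r,e^{i\rho e\cdot x}H_2g_r\rangle.\end{aligned}$$

Multiply by $\eta(s)$ and integrate over $(0,l)\times(0,T)$. The first term on the right contributes zero, since $\mathcal K=\chi_D\mathcal K$. In the second, move the derivative onto $\eta$.

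By compactness, $\mathcal K(s)(e^{i\rho e\cdot x}h)\to0$ as $\rho\to\infty$, for each $h\in L^2(\Omega)$. So the last three terms tend to zero by dominated convergence. The left side does not depend on $\rho$. Hence $\int_0^l\tilde b(x_0+re)\,dr=0$.

Thus $\tilde b$ has zero integral over every line. Its Fourier transform therefore vanishes on $e^\perp$ for every unit vector $e$. As $d\ge2$, this gives $\tilde b=0$. Letting $g^2$ run through an approximate identity and varying $\eta$, we get $b=0$.

If $\Omega\setminus\omega$ is compact, choose $D$ containing it to obtain the last assertion of (i).

(ii) On $O\times(0,T)$, the difference $\psi_2-\psi_1$ solves a homogeneous heat equation with a bounded potential. It vanishes on $(O\cap\omega)\times(0,T)$. Since $O$ is connected, parabolic unique continuation [22] shows that it vanishes on $O\times(0,T)$. So (3.1) holds with $O$ in place of $\omega$, and the proof of (i) applies. ∎

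For $d=1$, this argument gives only the mean value of $b$ over $D$, and it does not reach the two end intervals. We use the following lemma instead.

**Lemma 4.1.** *Let $Q=\{(X,Y)\in\mathbb R^2\mid X>|Y|\}$. Let $I$ be a bounded open interval, $\iota\in\{1,-1\}$ and $V\in L^\infty(Q\times I)$. Suppose that $K\in L^2(Q\times I)$ solves*
$$K_{XX}-K_{YY}+\iota K_s=VK$$
*in the sense of distributions, and that $K=0$ for $X>R$, for some $R>0$. Then $K=0$.*

Its proof is given in the Appendix.

**Proposition 4.1.** *Let $\Omega=(0,1)$ and assume (3.1). Let $D=(\alpha,\beta)$, where either $\alpha,\beta\in\omega$, or $\alpha=0$ and $\beta\in\overline\omega\cap(0,\frac12]$. Then $V_1=V_2$ on $D\times(0,T)$.*

*Proof.* Fix an open interval $I$ with $\overline I\subset(0,T)$. By Lemma 3.3, $\mathcal K(s)$ has a kernel $K(x,x',s)$, which belongs to $L^2((0,1)^2\times I)$ and vanishes for $x>\beta$. It suffices to prove that $K=0$, since then $\psi_1=\psi_2$ on $D\times I$.

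Extend $K$ to be odd and $2$-periodic in each of $x$ and $x'$. Extend $V_1,V_2$ to be even and $2$-periodic. Using sines for $f$ and $g$ in (3.6) and summing double sine series, we obtain
$$K_s-K_{xx}+K_{x'x'}=\big(V_1(x',s)-V_2(x,s)\big)K\tag{4.1}$$
away from the reflected copies of the segment $\{x=x'\in\overline D\}$. As $\beta<1$, we may redefine $K$ to be zero for all $|x|>\beta$. Then (4.1) holds on $(\mathbb R^2\setminus\Gamma)\times I$, where
$$\Gamma=\{(x,x')\mid|x|\le\beta,\ \text{and }x'+x\in2\mathbb Z\text{ or }x'-x\in2\mathbb Z\}.$$

The quadrant $\{x>|x'|\}$ does not meet $\Gamma$. By Lemma 4.1,
$$K=0\quad\text{for }0<x'<x<1.\tag{4.2}$$
If $\alpha,\beta\in\omega$, the same argument after reflecting $\Omega$ about $\frac12$ gives $K=0$ for $0<x<x'<1$. This settles the first case.

Now let $\alpha=0$ and $\beta\le\frac12$. If $|x'-1|<x\le\beta$, then $x'+x\in(1,2)$ and $x'-x\in(0,1)$. So the quadrant $\{x>|x'-1|\}$ also misses $\Gamma$. This is the only place where $\beta\le\frac12$ is used. By Lemma 4.1 and oddness in $x$,
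$$K=0\quad\text{for }|x|>|x'-1|.\tag{4.3}$$

We claim that $\chi_{\{x'<1\}}K$ solves (4.1) on $\{x'>|x|\}\times I$. By parity, it suffices to check this for test functions $\zeta$ that are odd in $x$. For these, $|\zeta|+|\zeta_{x'}|\le C|x|$.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. The set $\{|x|<x'<1\}$ misses $\Gamma$, so we may test (4.1) with $\zeta\,\vartheta((1-x')/\varepsilon)$. By (4.3), the terms containing derivatives of $\vartheta$ are integrals over $Q_\varepsilon\times I$, where $Q_\varepsilon=(-\varepsilon,\varepsilon)\times(1-\varepsilon,1)$. They are bounded by
$$C\varepsilon^{-1}\|K\|_{L^1(Q_\varepsilon\times I)}\le C\|K\|_{L^2(Q_\varepsilon\times I)}\longrightarrow0\qquad\text{as }\varepsilon\to0.$$
This proves the claim.

Lemma 4.1, now with $X=x'$ and $Y=x$, gives $K=0$ for $|x|<x'<1$. Together with (4.2), this yields $K=0$. ∎

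The next proposition shows that $\frac12$ cannot be improved.

**Proposition 4.2.** *Let $\Omega=(0,1)$, $0<\beta<\frac12$ and $V_1=0$. There is a non-zero $V_2\in C^\infty([0,1]\times[0,T])$ such that, for every $z\in L^2(\Omega)$,*
$$\psi_2(\cdot;z)=\psi_1(\cdot;z)\ \text{ on }(0,\beta)\times(0,T),\qquad\psi_2(T;z)=\psi_1(T;z).$$

*Proof.* Let $g$ be smooth, odd and $2$-periodic, with $g|_{[0,1]}$ supported in $(2\beta,1)$ and $\int_0^1g\ne0$. Choose a Gevrey bump function $h$ with
$$h\in C_c^\infty(0,T),\qquad\int h\,ds\ne0,\qquad|h^{(n)}|\le C^{n+1}(n!)^{3/2}.\tag{4.4}$$
For $x,x'\in[0,1]$, define
$$F(x,x',s)=\sum_{n\ge0}(-1)^nh^{(n)}(s)F_n(x,x'),\qquad F_n=\frac1{4^n(n!)^2}\int_{-x'}^{x'}(x'^2-r^2)^ng(x+r)\,dr.$$
By (4.4), the series converges with all its derivatives. The operator $\partial_{x'}^2-\partial_x^2$ annihilates $F_0$ and maps $F_n$ to $F_{n-1}$ for $n\ge1$. Hence
$$F_s-F_{xx}+F_{x'x'}=0.\tag{4.5}$$
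Since $g$ is odd about both $0$ and $1$, the function $F$ vanishes for $x=0$ and $x=1$. It also vanishes for $x'=0$, for $(x,x')\in[0,\beta]^2$, and for $s\notin\operatorname{supp}h$.

For small $\varepsilon>0$, consider the Gelfand–Levitan equation
$$N(x,x',s)+\varepsilon F(x,x',s)+\varepsilon\int_0^xN(x,r,s)F(r,x',s)\,dr=0.\tag{4.6}$$
For each $(x,s)$, it has a unique solution $N(x,\cdot,s)\in C([0,1])$ by contraction. After rescaling $[0,x]$ to $[0,1]$, the equation depends smoothly on $(x,s,\varepsilon)$. It follows from (4.6) that $N$ is smooth and that $N=-\varepsilon F+O(\varepsilon^2)$.

Clearly $N(x,0,s)=0$. By uniqueness on $[0,x]$,
$$N(x,\cdot,s)=0\text{ on }[0,x]\qquad\text{if }x\le\beta,\ \text{ or }x=1,\ \text{ or }s\notin\operatorname{supp}h.\tag{4.7}$$

Put
$$V_2(x,s)=2\frac d{dx}N(x,x,s),\qquad E=N_s-N_{xx}+N_{x'x'}+V_2(x,s)N,$$
and $(\mathcal N\psi)(x,s)=\int_0^xN(x,r,s)\psi(r,s)\,dr$. For smooth $\psi$ vanishing at $x=0$, two integrations by parts give
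$$(\partial_s-\partial_x^2+V_2)(1+\mathcal N)\psi=(1+\mathcal N)(\psi_s-\psi_{xx})+\int_0^xE(x,r,s)\psi(r,s)\,dr.\tag{4.8}$$
Apply this to $\psi=\varepsilon F(\cdot,x',\cdot)$. By (4.6), $(1+\mathcal N)\psi=-N$. By (4.5), $(1+\mathcal N)(\psi_s-\psi_{xx})=N_{x'x'}$. So (4.8) becomes
$$E(x,x',s)+\varepsilon\int_0^xE(x,r,s)F(r,x',s)\,dr=0,$$
and uniqueness gives $E=0$.

Let $z$ be a finite linear combination of the functions $\sin k\pi x$. By (4.8), $(1+\mathcal N)\psi_1(\cdot;z)$ solves the equation with potential $V_2$. By (4.7), it agrees with $\psi_1(\cdot;z)$ for $x\le\beta$, for $x=1$, and for $s\in\{0,T\}$. It is therefore $\psi_2(\cdot;z)$, and the asserted identities hold. They extend to all $z$ by density.

Finally, $\int F(\frac12,\frac12,s)\,ds=\int h\,ds\cdot\int_0^1g\ne0$. So, for small $\varepsilon$ and some $s$, we have $N(\frac12,\frac12,s)\ne0=N(0,0,s)$. Hence $V_2\ne0$. ∎

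The potential $V_2$ can be made arbitrarily small, and can be supported in any prescribed time interval.

*Proof of Theorem 1.1.* Assume (1.5), and let $a_1,a_2$ have the same attainable set. Then (3.1) holds. The first case of Proposition 4.1 gives $V_1=V_2$ for $\inf\omega<x<\sup\omega$. The second case gives the same for $0<x<\inf\omega$ and, after reflection about $\frac12$, for $\sup\omega<x<1$.

If (1.5) fails, we may assume by reflection that $\omega\subset(0,\beta)$ with $\beta<\frac12$. Take $a(x,t)=V_2(x,T-t)$ from Proposition 4.2. By (1.3), this potential gives the same state $y(T;y_0,u)$ as the zero potential, for all $y_0$ and $u$. ∎

**Remark 4.1.** Let $p=2$ and $\omega=\Omega=(0,1)$. With $h$ as in (4.4), put
$$m=\sum_{n\ge0}\frac{(-1)^nh^{(n)}}{2^n(2n+1)!}\in C_c^\infty(0,T).$$
Then
$$\int_0^Te^{-2\lambda s}m(s)\,ds=\frac{\sin\sqrt\lambda}{\sqrt\lambda}\int_0^Te^{-2\lambda s}h(s)\,ds.$$
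So $m\ne0$, and these integrals vanish at $\lambda=k^2\pi^2$ for $k\ge1$.

For small $\varepsilon$, consider the non-zero potential $V_2(s)=-\frac12\frac d{ds}\log(1+\varepsilon m(s))$. It gives $\|\psi_2(s;z)\|^2=(1+\varepsilon m(s))\|e^{s\Delta}z\|^2$, whose integral over $(0,T)$ does not depend on $\varepsilon$. Hence $B_{T,2}$ has the same support function as for the zero potential, and the two sets coincide. Thus Theorems 1.1 and 1.3 fail for $p=2$.

**Remark 4.2.** Let $a_1,a_2$ be time-invariant, with $d$ and $\omega$ arbitrary. Taking adjoints in (3.1) gives $e^{-sH_1}f=e^{-sH_2}f$ for $f\in L^2(\omega)$ and $0<s<T$. For $f=\chi_\omega$, this common solution is positive in $\Omega$. Hence $a_1=a_2$.

## 5. Appendix

Lemma 4.1 belongs to the family of anisotropic unique continuation results studied by Isakov [16]. Since our kernel is only square integrable, we give a direct proof by Calderón's reduction to first-order equations.

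*Proof of Lemma 4.1. Step 1. Changes of variables.* Let $I'\subset I$ be a compact interval. Choose a smooth function $\vartheta\ge0$, equal to $0$ on $I'$ and to $R$ near the ends of $I$. On $Q\times I$, put $\tilde K(X,Y,s)=K(X+\vartheta(s),Y,s)$.

This function vanishes for $X>R$ and for $s$ near the ends of $I$, so we extend it by zero to all $s\in\mathbb R$. It solves
$$\tilde K_{XX}-\tilde K_{YY}+\iota\tilde K_s=\tilde V\tilde K+\iota\vartheta'\tilde K_X,$$
with $\tilde V$ bounded. It suffices to prove that $\tilde K=0$.

Put $v(r,y,s)=\tilde K(e^{-r}\cosh y,e^{-r}\sinh y,s)$ on $\mathbb R^3$. It vanishes unless $\cosh y\le Re^r$. Fix $r_1\in\mathbb R$ and work in $\{r<r_1+3\}$. There $v$ is square integrable and has bounded support. Since $\partial_X^2-\partial_Y^2=e^{2r}(\partial_r^2-\partial_y^2)$, we have
$$v_{rr}-v_{yy}+v+\iota e^{-2r}v_s=f_0+\partial_rf_1+\partial_yf_2,\qquad|f_k|\le C|v|.\tag{5.1}$$

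*Step 2. A first-order system.* Take the Fourier transform in $(y,s)$, with dual variables $(\eta,\sigma)$. Primes now denote derivatives in $r$. For a.e. $(\eta,\sigma)$,
$$\hat v''+\mu^2\hat v=\hat f_0+\hat f_1'+i\eta\hat f_2,\qquad\mu^2=1+\eta^2+i\iota\sigma e^{-2r},\quad\operatorname{Re}\mu>0.$$
From this and $\mu'=-i\operatorname{Im}(\mu^2)/\mu$, we obtain
$$|\mu|\ge\max(1,|\eta|),\qquad|\mu'|\le|\mu|,\qquad|\operatorname{Im}\mu'|\le2|\operatorname{Im}\mu|.\tag{5.2}$$
Put $h=(\hat v'-\hat f_1)/(i\mu)$ and $F=|\hat v|+|\hat f_0|+|\hat f_1|+|\hat f_2|$. Then $\hat v$ and $h$ are $H^1$ in $r$, they vanish for $r<-\log R$, and
$$|\hat v'-i\mu h|\le F,\qquad|h'-i\mu\hat v|\le F+|h|.\tag{5.3}$$
All constants below are independent of $(\eta,\sigma)$.

Let $\zeta_0(r)\ge0$ be a cutoff, equal to $1$ for $r\le r_1+2$ and to $0$ near $r_1+3$. Integrating by parts and using (5.2) and (5.3), we find
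$$\int\zeta_0^2|h|^2dr=\int\frac{\zeta_0^2\bar h}{i\mu}(\hat v'-\hat f_1)\,dr\le C\int\big(F^2+F\zeta_0|h|\big)\,dr.$$
Hence $h$ is square integrable in $(r,\eta,\sigma)$ on $\{r<r_1+2\}$.

*Step 3. A weighted estimate.* Let $\phi=e^{-3r}$ and $\rho>0$. Let $\zeta(r)\ge0$ be a cutoff, equal to $1$ for $r\le r_1+1$ and to $0$ for $r\ge r_1+2$. By (5.3), the functions $u_\pm=\zeta e^{\rho\phi}(\hat v\pm h)$ satisfy
$$\big|u_\pm'-(\rho\phi'\pm i\mu)u_\pm\big|\le e^{\rho\phi}\Big(\zeta(2F+|h|)+|\zeta'|(|\hat v|+|h|)\Big).\tag{5.4}$$

The real part of the coefficient is $n=-3\rho\phi\mp\operatorname{Im}\mu$. Removing its imaginary part by a factor of modulus one, and integrating by parts, we get
$$\int\big|u_\pm'-(\rho\phi'\pm i\mu)u_\pm\big|^2dr\ge\int(n^2+n')|u_\pm|^2dr.$$
By (5.2), $n'\ge9\rho\phi-2|\operatorname{Im}\mu|\ge3\rho\phi-2|n|$. Hence $n^2+n'\ge3\rho\phi-1$.

Add the estimates for the two signs, use (5.4), and integrate in $(\eta,\sigma)$. By (5.1) and Plancherel's theorem, $\iint F^2\,d\eta\,d\sigma\le C\iint|\hat v|^2\,d\eta\,d\sigma$ for a.e. $r$. For large $\rho$, the terms without $\zeta'$ are therefore absorbed. By Step 2, what remains is
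$$\iiint\zeta^2e^{2\rho\phi}\big(|\hat v|^2+|h|^2\big)\,dr\,d\eta\,d\sigma\le Ce^{2\rho\phi(r_1+1)}.$$
Since $\phi$ is strictly decreasing, letting $\rho\to\infty$ gives $v=0$ for $r<r_1$. As $r_1$ and $I'$ were arbitrary, $K=0$. ∎
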